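# The Price of Uninformative Data: Minimax Rates for Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) study classification when an unobserved part of the domain carries coin-flip labels and only errors on the remaining, informative part count. If the uninformative examples were flagged, every learnable class could be learned at rate $1/n$. We determine the cost of hiding the flags. For an arbitrary class of predictor–selector pairs, we characterize the distribution-free minimax rate, up to logarithmic factors and a term of order $1/n$. The characterization is a combinatorial quantity based on the overlap of two random informative regions, and it needs no capacity assumption on the selectors. Every rate $n^{-\rho}$ with $1/2<\rho<1$ occurs, already with two predictors. On these classes, any method that selects or reweights data and then refits within the predictor class is polynomially suboptimal. When predictor and selector vary independently, only three regimes remain, and we characterize each. We also determine exactly when the selector itself is learnable.

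## 1 Introduction

In some prediction problems most labels are unpredictable. A price spread may behave like a random walk except in a few situations, and a genetic test may explain the outcome for only some patients. Zhang et al. (2023) model this with two unknown functions. A *selector* $g^*$ marks the informative part of the domain, where labels follow a *predictor* $f^*$. Elsewhere the labels are much noisier, and may be fair coins. The learner is never told which examples are informative.

Zhang et al. assume that both functions come from finite or VC classes. They recover the selector from an accurate predictor, and refit the predictor on the selected data. Their bound for refitting gains a noise-dependent constant and requires some signal everywhere. For fair coins, their guarantee for the predictor is the $n^{-1/2}$ rate of empirical risk minimization (ERM). With flags the rate would be $1/n$. The difference matters when the informative fraction $\alpha$ is small, since it is the difference between $1/\alpha^2$ and $1/\alpha$ examples.

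This paper determines, for every class, how much of that gap can be closed. We allow selector classes that are too rich to learn. We also allow the shape of the informative region to depend on the predictor, as happens when rises and falls are predictable in different kinds of situations.

The answer depends on one obstruction. Suppose that a random target has an informative region that barely overlaps an independent copy of itself. Its labels then look like pure noise, and the learner pays wherever the sign of the target is uncertain. We show that this is the only obstruction besides VC dimension. The resulting rates fill the whole interval between $1/n$ and $n^{-1/2}$, although the noise model is fixed and the input distribution is unrestricted.

The main difficulty is the upper bound. Uniform convergence over selectors is unavailable, and a target may have visible and hidden parts at many scales. Our learner reads small batches of labels and keeps only a randomized summary of each. Each batch halves the structure that remains worth learning. After logarithmically many batches, any remaining uncertainty can be turned into an instance of the obstruction.

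## 2 Related work

**Learning with noisy labels.** For VC classes, bounded noise gives rate $1/n$ up to a logarithm, and unrestricted noise gives $n^{-1/2}$ (Massart and Nédélec, 2006). Intermediate exponents usually come from a tunable assumption on the distribution (Tsybakov, 2004). Even distribution-dependent agnostic learning has only a short list of optimal rates (Hanneke and Moran, 2026). Our intermediate exponents come from the class alone. Diakonikolas et al. (2022) study the computational cost of coin-flip regions for Gaussian halfspaces.

**Selective learning and partial concepts.** Selective classification trades accuracy against coverage (Chow, 1970; El-Yaniv and Wiener, 2010), and Kalan et al. (2026) give minimax rates for one such trade-off over VC classes. In our problem the region that matters is fixed by nature. A predictor–selector pair is then a partial concept (Long, 2001; Alon et al., 2021). Realizable learning of partial concepts excludes undefined points from the data. Agnostic learning, whose sample complexity was settled by Zou (2026), counts them as errors of the benchmark, and that guarantee can be vacuous when $\alpha\le1/2$. A lemma of Alon et al., stated below as Lemma 6, readily gives a bound $\widetilde O(\sqrt{d/n})$ in VC dimension $d$. Our contribution is the rate of each individual class. The parameter $k$ in Theorem 3 is similar in spirit to the mutual VC dimension of Hu and Peale (2023).

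**Hidden sets and decompositions of measures.** Exponential overlap moments are a standard source of testing lower bounds (Ingster and Suslina, 2003; Addario-Berry et al., 2010), and our lower bound uses them in the standard way. The converse is the new part. It draws on decompositions of a measure into concentrated pieces (Austin, 2018; Eldan, 2020; El Alaoui and Montanari, 2022), on PAC-Bayesian sampling (Catoni, 2007), and on conditioning on a kernel as in sunflower arguments (Alweiss et al., 2021). We need the learner to reach a concentrated piece from one noisy label per point.

## 3 Problem formulation

Let $\mathcal X$ be a domain, taken countable to avoid measurability issues. Let $\mathcal P$ be a nonempty set of pairs $(f,g)$ of functions $\mathcal X\to\{\pm1\}$. Write $\mathcal F$ and $\mathcal G$ for the predictors and selectors that occur in $\mathcal P$. Zhang et al. consider $\mathcal P=\mathcal F\times\mathcal G$.

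**Definition 1 (Noisy Generative Process; Zhang et al., 2023).** Fix $(f^*,g^*)\in\mathcal P$, a distribution $\mathcal D$ on $\mathcal X$, and $\lambda:\mathcal X\to(0,\frac12]$. Draw $x\sim\mathcal D$. With probability $\frac12+g^*(x)\lambda(x)$ set $y=f^*(x)$, and otherwise let $y$ be a uniform sign. We call the process *pure* if $\lambda\equiv\frac12$.

Associate with each pair the *concept* $h=f\cdot\mathbf 1\{g=1\}$, and let $\mathcal H\subseteq\{-1,0,1\}^{\mathcal X}$ be the set of concepts. In a pure process $\mathbb E[y\mid x]=h^*(x)$. In every process,
$$f^*(x)\,\mathbb E[y\mid x]\ge\tfrac12|h^*(x)|.\tag{1}$$

**Definition 2 (VC dimension).** A set is *shattered* by $\mathcal H$ if every $\pm1$ pattern on it is the restriction of a concept. Let $d$ be the supremum of the sizes of shattered sets.

**Problem 1 (Predict on Informative Data).** Given $n$ independent examples, output $\widehat f:\mathcal X\to\{\pm1\}$ with small risk
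$$\operatorname{err}(\widehat f)=\mathbb P_x[g^*(x)=1,\ \widehat f(x)\ne f^*(x)].$$

This is $\alpha=\mathbb P[g^*=1]$ times the conditional risk studied by Zhang et al. Let $R_n$ be the minimax expected risk over all pure processes, and $\overline R_n\ge R_n$ the minimax expected risk over all processes. Learners may be randomized.

The letter $C$ denotes absolute constants. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$, and in our theorems also constants that depend on the class.

## 4 Our method

### 4.1 The camouflage number

Fix a list $x_1,\dots,x_N$, with repetitions allowed. View a concept as the vector $h_i=h(x_i)$, with support $A=\{i:h_i\ne0\}$. For a law $\nu$ on concepts, define its *conflict* and its *overlap moment* by
$$\operatorname{con}(\nu)=\sum_{i}\min\{\nu(h_i=1),\nu(h_i=-1)\},\qquad \operatorname{ov}(\nu)=\mathbb E\,2^{|A\cap A'|},$$
where $A,A'$ are the supports of two independent draws. The conflict is the expected number of errors of the best prediction made without data.

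**Definition 3 (Camouflage Number).** Let $m(n)$ be the supremum of $\operatorname{con}(\nu)$ over all lists of at most $n$ points and all laws with $\operatorname{ov}(\nu)\le2$.

For example, arrange the points in a $\sqrt n\times\sqrt n$ table. Let the concepts be $+1$ on part of one row, or $-1$ on part of one column. Choose a uniformly random row or column and keep each of its cells with probability $n^{-1/4}/2$. The overlap moment is at most $2$, so $m(n)\ge n^{1/4}/4$.

### 4.2 Learning from summaries

By minimax duality it suffices to learn against a known prior $\nu$ on a fixed list of points. Let $\theta\sim\nu$ describe the target, and let $\mu=\mu(\theta)\in[-1,1]^N$ be the vector of label means, with prior mean $\bar\mu$. Norms and inner products are taken over the set $U$ of points whose labels are still unread.

A *summary* is a finite-valued random variable $Z$ that is jointly distributed with $\theta$. Define
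$$\operatorname{gain}_\beta(Z)=\beta\,\mathbb E\big\|\mathbb E[\mu\mid Z]-\bar\mu\big\|^2-I(Z;\theta),\qquad \Gamma_\beta(\nu)=\sup_Z\operatorname{gain}_\beta(Z),$$
with mutual information in nats. This is the Lagrangian of quadratic rate–distortion theory. It is large when a little information explains much of the variance.

**Algorithm 1.** Put $T=\lceil3\log_2N\rceil$, $\epsilon=1/(2T)$ and $U=[N]$. For $t=1,\dots,T$, do the following with $\beta=\beta_t:=\frac12\epsilon^4(1+2\epsilon)^{-t}$.

1. Choose a summary $Z$ with $\operatorname{gain}_{(1-2\epsilon)\beta}(Z)\ge\Gamma_{(1-2\epsilon)\beta}(\nu)/(1+\epsilon)$. Let $Q$ be its law, and put $u_z=\mathbb E[\mu\mid Z=z]-\bar\mu$.
2. Include each point of $U$ in a batch $B$ independently with probability $\epsilon$. Read these labels, and put $Y_i=y_i\mathbf 1\{i\in B\}/\epsilon$.
3. Draw $\widetilde Z$ from
$$P_Y(z)\propto Q(z)\exp\Big(\tfrac{2\beta}{1+\epsilon}\langle Y-\bar\mu,u_z\rangle-\beta\|u_z\|^2\Big).$$
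4. Replace $\nu$ by its conditional law given $(B,\widetilde Z)$, and $U$ by $U\setminus B$.

Finally, at each unread point, predict the more probable nonzero value of $h_i$.

Step 4 discards the labels themselves. The contraction in Lemma 2 relies on retaining so little information.

## 5 Theoretical results

**Main Result (Informal).** A class is learnable from uninformative data exactly when $d$ is finite. Its minimax rate is then $m(n)/n$, up to logarithmic factors and a term of order $1/n$.

**Theorem 1 (Minimax Rate of Every Class).** If $d=\infty$, then $R_n=\frac12$ for all $n$. If $d<\infty$, then for all $n\ge2$,
$$\frac{m(n)-5/2}{10\,n\log_2(2n^2)}\ \le\ R_n\ \le\ C(d+1)(\log n)^7\,\frac{m(n)+1}{n}.$$
If $\mathcal F$ is finite, then also
$$\overline R_n\le C|\mathcal F|^2(\log n)^5\,\frac{m(n)+1}{n}.$$

**Remark 1.** The size of the selector class appears nowhere. For finite $\mathcal F$, the same rate holds over the whole noise model, with no dependence on the noise gap. The theorem determines the dependence on $n$. It does not claim the optimal dependence on $d$ or $|\mathcal F|$, and the learner is not computationally efficient.

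**Theorem 2 (Every Exponent Occurs).** For every $\rho\in(\frac12,1)$ there is a class $\mathcal P$, whose only predictors are the constants $+1$ and $-1$, such that
$$R_n=\widetilde\Theta(n^{-\rho})\quad\text{and}\quad\overline R_n=\widetilde\Theta(n^{-\rho}).$$
On this class, every learner whose output belongs to $\mathcal F$ has worst-case expected risk $\Omega(n^{-1/2})$.

The last statement covers ERM, ERM on a selected subset, and every scheme that alternates reweighting with refitting over $\mathcal F$. Intermediate exponents require the selector to be coupled to the predictor, as the next result shows.

**Theorem 3 (Three Regimes for Product Classes).** Let $\mathcal P=\mathcal F\times\mathcal G$. Then $d=\sup_{g\in\mathcal G}\operatorname{VC}(\mathcal F|_{\{g=1\}})$. Put
$$k=\sup_{f,f'\in\mathcal F}\operatorname{VC}\big(\mathcal G|_{\{f\ne f'\}}\big).$$

- If $d<\infty$ and $k<\infty$, then $R_n=\widetilde O(1/n)$.
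- If $d<\infty$ and $k=\infty$, then $R_n=\widetilde\Theta(n^{-1/2})$.
- If $d=\infty$, then $R_n=\frac12$.

It remains to ask when one can learn where to abstain. Let $S_n$ be the minimax expected value of $\mathbb P_x[\widehat g\ne g^*]$ over pure processes. Let $d_0$ be the supremum of the sizes of sets that are shattered by $\mathcal H$ and on which some concept vanishes identically.

**Theorem 4 (Recovering the Selector).** For any $\mathcal P$, if $\operatorname{VC}(\mathcal G)$ and $d_0$ are finite, then for $n\ge2$,
$$S_n\le C\,(\operatorname{VC}(\mathcal G)+d_0+1)\,\frac{\log n}{n}.$$
Otherwise $S_n=\frac12$ for all $n$.

**Remark 2.** The classes constructed for Theorem 2 have $\operatorname{VC}(\mathcal G)=\infty$. Thus the structure of the informative region can speed up prediction polynomially even when that region cannot be learned better than chance.

## 6 Conclusion and Future Work

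The cost of hiding which examples are informative is determined by the camouflage number, and every polynomial rate between the flagged rate and the ERM rate is possible. Three questions remain open: the sharp dependence on $d$, the value of $\overline R_n$ for infinite predictor classes, and efficient learners for natural classes with intermediate rates.

## A Details of the theoretical results

### A.1 Preliminaries

Write $a_i=\nu(h_i=1)$, $b_i=\nu(h_i=-1)$ and $p_S=\nu(S\subseteq A)$. Let $\operatorname{con}_J$ be the conflict summed over $i\in J$ only. Counting the subsets of $A\cap A'$ gives
$$\operatorname{ov}(\nu)=\sum_Sp_S^2.\tag{2}$$
So the overlap moment is convex in $\nu$, and it does not increase when points are deleted. In particular $m(n+1)\le m(n)+\frac12$.

If $\operatorname{ov}(\nu)\le2$, Jensen's inequality gives $\sum_i(a_i+b_i)^2=\mathbb E|A\cap A'|\le1$. By Cauchy–Schwarz,
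$$m(n)\le\sqrt n/2.\tag{3}$$

Fix $\mathcal D$. Let $P_\nu$ be the law of $n$ examples from a pure process with target drawn from $\nu$, and let $P_0$ be their law when all labels are fair coins. One example has likelihood ratio $1+yh(x)$. Hence, for independent $h,h'\sim\nu$,
$$1+\chi^2(P_\nu\|P_0)=\mathbb E\big(1+\mathbb E_x[h(x)h'(x)]\big)^n.\tag{4}$$
If this is at most $5/4$, then $\operatorname{TV}(P_\nu,P_0)\le1/4$.

### A.2 Proof of the lower bound in Theorem 1

If $d=\infty$, take uniform signs and the uniform distribution on an arbitrarily large shattered set. This gives $R_n\ge\frac12$, and random guessing attains $\frac12$.

Now let $\nu$ be a law on $N\le n$ points with $\operatorname{ov}(\nu)\le2$. We first find a point that can absorb most of the probability mass. Since $j^2\le\frac98 2^j$ for all integers $j\ge0$,
$$\frac1N\sum_{i,j}p_{\{i,j\}}\le\Big(\sum_{i,j}p_{\{i,j\}}^2\Big)^{1/2}=\big(\mathbb E|A\cap A'|^2\big)^{1/2}\le\frac32.$$
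So some $i_0$ has $\sum_ip_{\{i,i_0\}}\le3/2$. Put
$$E_i^\pm=\{h_i=\pm1,\ h_{i_0}=0\},\qquad w_i=\min\{\nu(E_i^+),\nu(E_i^-)\}.$$
Then $\sum_iw_i\ge\operatorname{con}(\nu)-3/2$. The indices with $w_i\ge1/n$ contribute at least $\operatorname{con}(\nu)-5/2$ to this sum.

Let $t=1/(5\log_2(2n^2))$. Let $\mathcal D$ give mass $t/n$ to each entry of the list and the remaining mass to $x_{i_0}$. Suppose $w_i\ge1/n$, and condition $\nu$ on $E_i^+$ or on $E_i^-$. Either conditional law has overlap moment at most $2n^2$ and vanishes at $x_{i_0}$. For such a law, (4) and Jensen's inequality give
$$1+\chi^2\le\mathbb E\,e^{t|A\cap A'|}\le(2n^2)^{t/\ln2}=e^{1/5}<\tfrac54.$$
The two sample laws are therefore within total variation $1/2$ of each other. Under $\nu$, any learner errs at $x_i$ with probability at least $w_i/2$. Summing over $i$ gives
$$R_n\ge\frac{t}{2n}\Big(\operatorname{con}(\nu)-\frac52\Big).\qquad\blacksquare$$

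### A.3 Proof of the upper bounds in Theorem 1

Put $N=n+1$ and fix a list of $N$ points. A *state* is a triple $\theta=(f,h,\mu)$ of vectors, from a finite set defined as follows.

- For $R_n$, let $h$ be the restriction of a concept and let $\mu=h$. Let $f$ be a fixed sign vector extending $h$, taken from the family in Lemma 6.
- For $\overline R_n$, let $(f,h)$ come from a pair in $\mathcal P$, and let $f_i\mu_i\in\{|h_i|/2,\,1\}$ for each $i$.

In both cases
$$h_i=f_i|h_i|\qquad\text{and}\qquad f_i\mu_i\ge|h_i|/2.\tag{5}$$
Given the state, the labels are independent with means $\mu_i$. Let $\nu_f$ denote a law $\nu$ on states conditioned on the sign vector being $f$.

**Lemma 1 (Reduction to a prior).** The minimax risk is at most $N^{-1}\sup L(\nu)$, where the supremum is over lists and laws on states, and
$$L(\nu)=\sum_i\mathbb E\min_{s=\pm1}\mathbb P(h_i=s\mid y_{-i}).$$

*Proof.* We use the leave-one-out reduction of Haussler et al. (1994). Sort the training points and the test point in a fixed order, breaking ties at random. Given the sorted list, the position of the test point is uniform. So the risk is $1/N$ times the expected number of errors of a rule that predicts each $h_i$ from $y_{-i}$.

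For a fixed rule, that expectation is affine in each $\mu_i$. By (1), the listed states therefore include the worst cases. The game between rules and states is finite, and by the minimax theorem its value is $\max_\nu L(\nu)$. ∎

**Lemma 2 (One batch halves the gain).** Let $W=(B,\widetilde Z)$ be produced by one round of Algorithm 1 with $\beta\le\epsilon^4/2$. Let $\nu_W$ be the conditional law of the state given $W$. Then
$$\mathbb E\,\Gamma_\beta(\nu_W)\le\tfrac12\Gamma_{(1+2\epsilon)\beta}(\nu).$$

*Proof.* Shrinking $U$ can only decrease $\Gamma$, so we keep the old $U$ throughout. By the Gibbs variational principle, $P_Y$ maximizes
$$\Phi_Y(P)=\mathbb E_{z\sim P}\big[2\beta\langle Y-\bar\mu,u_z\rangle-(1+\epsilon)\beta\|u_z\|^2\big]-(1+\epsilon)\operatorname{KL}(P\|Q).$$
Compare it with the law of $Z$ given $\theta$. We have $\mathbb E[Y\mid\theta]=\mu$ and $\mathbb E\langle\mu-\bar\mu,u_Z\rangle=\mathbb E\|u_Z\|^2$. Since $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$, the choice of $Z$ gives
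$$\mathbb E\,\Phi_Y(P_Y)\ge(1-\epsilon)\beta\,\mathbb E\|u_Z\|^2-(1+\epsilon)I(Z;\theta)\ge\Gamma_{(1-2\epsilon)\beta}(\nu).\tag{6}$$

Put $D=\mathbb E\operatorname{KL}(P_Y\|Q)$ and $\widetilde u=u_{\widetilde Z}$. The batch is independent of $\theta$ and is determined by $Y$. Hence
$$I(W;\theta)=I(\widetilde Z;\theta\mid B)\le I(\widetilde Z;\theta,Y)\le D.$$

Given $\theta$, the coordinates of $Y$ are independent and lie in $[-1/\epsilon,1/\epsilon]$. For every fixed $u$, Hoeffding's lemma gives
$$\mathbb E\big[e^{(2\beta/\epsilon)\langle Y-\mu,u\rangle}\mid\theta\big]\le e^{2\beta^2\|u\|^2/\epsilon^4}\le e^{\beta\|u\|^2}.$$
The number $D$ is the divergence of the law of $(\theta,Y,\widetilde Z)$ from $\operatorname{Law}(\theta,Y)\otimes Q$. The Donsker–Varadhan inequality therefore yields
$$2\beta\,\mathbb E\langle Y-\mu,\widetilde u\rangle\le\epsilon D+\epsilon\beta\,\mathbb E\|\widetilde u\|^2.$$
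It follows that
$$\mathbb E\,\Phi_Y(P_Y)\le\beta\,\mathbb E\big[2\langle\mu-\bar\mu,\widetilde u\rangle-\|\widetilde u\|^2\big]-D\le\operatorname{gain}_\beta(W).\tag{7}$$
For the last step, condition on $W$ and use $2\langle v,u\rangle-\|u\|^2\le\|v\|^2$.

Now append to $W$ a nearly optimal summary of $\nu_W$. Gains add, by orthogonality of martingale increments and the chain rule for information. Thus
$$\operatorname{gain}_\beta(W)+\mathbb E\,\Gamma_\beta(\nu_W)\le\Gamma_\beta(\nu).$$
Together with (6) and (7), this gives
$$\mathbb E\,\Gamma_\beta(\nu_W)\le\Gamma_\beta(\nu)-\Gamma_{(1-2\epsilon)\beta}(\nu).$$
Finally, $\Gamma_\beta$ is a supremum of affine functions of $\beta$, so it is convex. Hence $\Gamma_\beta\le\frac12(\Gamma_{(1-2\epsilon)\beta}+\Gamma_{(1+2\epsilon)\beta})$. The claim follows because $\Gamma\ge0$. ∎

Call a law *$\kappa$-stable*, on a given set of coordinates, if every event $E$ of positive probability satisfies
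$$\big\|\mathbb E[\mu\mid E]-\bar\mu\big\|^2\le\kappa\ln\frac e{\nu(E)}.\tag{8}$$
Suppose that $\nu(E_0)\ge\frac12$ and that (8) holds for all $E\subseteq E_0$. Put $\nu'=\nu(\cdot\mid E_0)$. Then
$$\nu'\text{ is }7\kappa\text{-stable},\qquad \operatorname{con}(\nu)\le\operatorname{con}(\nu')+N(1-\nu(E_0)).\tag{9}$$
The second claim is immediate. For the first, the triangle inequality bounds $\|\mathbb E[\mu\mid E]-\mathbb E[\mu\mid E_0]\|^2$ by $2\kappa\ln(2e/\nu'(E))+2\kappa\ln(2e)$, and $4\ln(2e)<7$.

**Lemma 3 (Only stable laws matter).** Let $\kappa_0=14/\beta_T=O(\log^4N)$. Let $c^*$ be the supremum of the conflict of a $\kappa_0$-stable law on a subset of the coordinates. Then $L(\nu)\le2(c^*+1)$ for every $\nu$.

*Proof.* We first show, for $\beta=\beta_T$ and any law on any set of coordinates, that
$$\operatorname{con}(\nu)\le c^*+N\Gamma_\beta(\nu).\tag{10}$$
Take a maximal disjoint family of events that violate (8) with $\kappa=2/\beta$. Let their probabilities be $q_j$, with sum $q$. Together with the complement $E_0$ of their union, they define a summary with gain at least
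$$\sum_j2q_j\ln\frac e{q_j}-\sum_jq_j\ln\frac1{q_j}-(1-q)\ln\frac1{1-q}\ \ge\ q.$$
Thus $q\le\Gamma_\beta(\nu)$. By maximality, (8) holds for events inside $E_0$. If $\Gamma_\beta(\nu)\le\frac12$, then (9) gives (10). Otherwise (10) follows from $\operatorname{con}(\nu)\le N/2$.

Run Algorithm 1, ending with the law $\nu_T$ and the unread set $U_T$. Given the state and the past summaries, the unread labels remain independent with means $\mu_i$. So Lemma 2 applies in every round, and
$$\mathbb E\,\Gamma_{\beta_T}(\nu_T)\le2^{-T}\beta_0N\le N^{-2}.$$
By (10), the algorithm makes at most $c^*+1$ errors on $U_T$ in expectation.

The event $i\in U_T$ is independent of the state and the labels, and has probability $(1-\epsilon)^T\ge\frac12$. On this event the prediction at $i$ uses only $y_{-i}$ and independent randomness. So the expected number of errors on $U_T$ is at least $L(\nu)/2$. ∎

The next lemma passes from stability to small overlap. It uses the fact that, once $f$ is fixed, no cancellation can occur in a conditional mean.

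**Lemma 4 (Small mean implies small overlap).** Let $\nu$ be $\kappa$-stable, with $\kappa\ge1$, and let $K\ge\kappa\ln(eN)$. Let $\nu^*$ be a mixture of laws $\nu_f$, each with $\kappa\ln(e/\nu(f))\le K$. If a set $J$ of coordinates has $\sum_{i\in J}\bar\mu_i^2\le2K$, then
$$\operatorname{con}_J(\nu^*)\le CK(m(N)+1).$$

*Proof.* Fix one such $f$. For $S\subseteq J$ put $p_S=\nu_f(S\subseteq A)$, and let $W_j=\sum_{|S|=j}p_S^2$. When $p_S>0$, conditions (5) and (8) give
$$\sum_{i\in J}\nu_f(i\in A\mid S\subseteq A)^2\le4\sum_{i\in J}\mathbb E[\mu_i\mid f,\,S\subseteq A]^2\le24K+8\kappa\ln\frac1{p_S}.$$
Multiply by $p_S^2$ and sum over the at most $N^j$ sets of size $j$. Using $p^2\ln(1/p)\le p^2j\ln N+\frac12N^{-2j}$, we obtain
$$(j+1)W_{j+1}\le(24K+8jK)W_j+4K.$$
Since $W_0=1$, induction gives $W_j\le(28K)^j$. By convexity, the same bound holds for the mixture $\nu^*$.

Form $J'$ by keeping each point of $J$ independently with probability $q=1/(112K)$. By (2), the expected overlap moment of $\nu^*$ on $J'$ is at most $\sum_{j\ge0}4^{-j}=4/3$. The overlap moment is always at least $1$, so it exceeds $2$ with probability at most $1/3$.

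The conflict on $J'$ is a sum of independent terms in $[0,\frac12]$, with mean $z=q\operatorname{con}_J(\nu^*)$. If $z\ge4$, Chebyshev's inequality shows that it is at least $z/2$ with probability at least $1/2$. Some $J'$ then has both properties. Hence $z\le\max\{4,2m(N)\}$. ∎

A stable law can have a large mean. We next locate a region of small mean on which a reweighted law retains much of the conflict.

**Lemma 5 (Localization).** In the pure case, $c^*\le C(d+1)(\log N)^7(m(N)+1)$.

*Proof.* Let $\nu$ be $\kappa_0$-stable, and let $M$ be the size of the family in Lemma 6. Condition on the sign vectors of probability at least $1/(2MN)$, and call the result $\nu$ again. By (9), this costs at most $1/2$ in conflict, and the new law is $\kappa$-stable with $\kappa=7\kappa_0$. Put
$$K=\kappa\ln(2eMN)=O\big((d+1)\log^6N\big).$$

Change the signs of coordinates so that $a_i\ge b_i$. Then $0\le\bar\mu_i\le a_i$ and $\operatorname{con}(\nu)=\sum_ib_i$. Let $b_i^f=\nu_f(h_i=-1)$. If $b_i^f>0$, then $f_i=-1$ and $\mathbb E[\mu_i\mid f]=-b_i^f$. Stability gives
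$$\sum_{i:\,b_i^f>0}(b_i^f+\bar\mu_i)^2\le K.\tag{11}$$

Ignore the coordinates with $a_i<1/N$, whose total conflict is at most $1$. Give each remaining pair $(i,f)$ with $b_i^f>0$ a *level*: the least $t\in\{1,2,4,\dots\}$ with $b_i^f\le ta_i$. There are at most $\log_2(4N)$ levels. For a level $t$, let $J_f$ be the set of $i$ such that $(i,f)$ has level $t$. We can choose $t$ so that
$$z:=\mathbb E_f\sum_{i\in J_f}b_i^f\ge\frac{\operatorname{con}(\nu)-1}{\log_2(4N)}.$$

Draw sign vectors $f^1,\dots,f^t$ independently from $\nu$, and let $J=\bigcup_jJ_{f^j}$. If $t=1$, then (11) gives $\sum_J\bar\mu_i^2\le K$. If $t\ge2$, then $\bar\mu_i\le a_i<2b_i^f/t$ on $J_f$, so (11) gives $\sum_J\bar\mu_i^2\le t\cdot4K/t^2\le2K$.

Let
$$c_i=\frac1t\sum_{j=1}^tb_i^{f^j}\mathbf 1\{i\in J_{f^j}\}.$$
This is a sum of independent terms in $[0,a_i]$, and $\mathbb Ec_i\le b_i\le a_i$. Therefore $\mathbb Ec_i^2\le2a_i\mathbb Ec_i$. Since $\min\{c,a\}\ge c-c^2/(4a)$, we get $\mathbb E\min\{c_i,a_i\}\ge\frac12\mathbb Ec_i$. So some outcome has $\sum_{i\in J}\min\{c_i,a_i\}\ge z/2$.

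For that outcome, the mixture
$$\nu^*=\frac12\nu+\frac1{2t}\sum_j\nu_{f^j}$$
has $\operatorname{con}_J(\nu^*)\ge z/4$. Lemma 4 gives $z\le CK(m(N)+1)$, as required. ∎

Lemmas 1, 3 and 5, together with $m(n+1)\le m(n)+\frac12$, prove the upper bound on $R_n$.

For $\overline R_n$ we replace Lemma 5 by a pairwise argument. Let $\nu$ be $\kappa_0$-stable, and put $K=\kappa_0\ln(eN)$. A minimum of two nonnegative sums is at most the sum of the pairwise minima, so
$$\operatorname{con}(\nu)\le\sum_{\{f,f'\}}\ \sum_{i:\,f_i\ne f'_i}\min\{\nu(f)\,\nu_f(i\in A),\ \nu(f')\,\nu_{f'}(i\in A)\}.$$
A pair with $\min\{\nu(f),\nu(f')\}<1/N$ contributes at most $1$. For any other pair, let $J=\{i:f_i\ne f'_i\}$. On $J$, one of the two conditional means is nonnegative and the other is nonpositive. Hence
$$\sum_{i\in J}\bar\mu_i^2\le\|\mathbb E[\mu\mid f]-\bar\mu\|^2+\|\mathbb E[\mu\mid f']-\bar\mu\|^2\le2K.$$
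The pair contributes at most $2\operatorname{con}_J(\frac12\nu_f+\frac12\nu_{f'})$, which Lemma 4 bounds by $CK(m(N)+1)$. Thus $c^*\le C|\mathcal F|^2(\log N)^5(m(N)+1)$. Lemmas 1 and 3 finish the proof. ∎

### A.4 Proof of Theorem 2

Choose $s>0$ with $1-\rho=s/(2s+1)$. Put $\ell=\lfloor s\rfloor+1$ and $\eta=s/\ell\in(0,1)$. Let $\mathsf G$ be the bipartite graph of Lemma 7 with exponent $\eta$. Constants in this proof depend on $\rho$.

**The class.** Two players, Left and Right, move simultaneously for $\ell+1$ rounds. A point of $\mathcal X$ is a play $(l_j,r_j)_{j\le\ell+1}$ in which $(l_1,r_1)$ is an edge of $\mathsf G$, all later moves are positive integers, and $l_{\ell+1}=r_{\ell+1}$. A strategy chooses a player's move as a function of all earlier rounds.

The concepts are $+\mathbf 1_A$, for any set $A$ of plays consistent with one strategy of Left, and $-\mathbf 1_A$, for any set $A$ of plays consistent with one strategy of Right. There are two predictors, and $d=1$. By Theorem 1 it suffices to show that
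$$m(n)=\widetilde\Theta\big(n^{s/(2s+1)}\big).$$

**Lower bound on $m(n)$.** Restrict the first round to $\mathsf G_v$ and all later moves to $[w]$, where $w=\lceil v^\eta\rceil$. This leaves $N\asymp vw^{2\ell}\asymp v^{2s+1}$ points. Choose a strategy of Left with independent uniform moves, and keep each consistent play independently with probability $2^{-\ell}$.

Let $X$ count the plays consistent with two independent such strategies. If their first moves differ, then $X=0$. Otherwise $X$ is the size of generation $\ell$ of a branching process. Each offspring distribution is binomial, with at most $2w$ trials and success probability $1/w$. Its generating function at $1+q$ is at most $e^{2q}\le1+4q$ for $0\le q\le\frac12$. Composing $\ell$ times bounds the overlap moment:
$$\mathbb E(1+4^{-\ell})^X\le2.$$

The same holds for Right, and by convexity for the equal mixture of the two laws. Under this mixture every point has $a_i=b_i=2^{-\ell-1}/(vw^\ell)$. The conflict is therefore of order $w^\ell\asymp v^s$. Taking $v$ to be a small constant times $n^{1/(2s+1)}$ gives the lower bound.

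**Upper bound on $m(n)$.** Logarithms are now to base two. Put $\Lambda=\log(2n^2)$, and write $u\lesssim u'$ for $u\le u'+O(\log\log n)$. Let $\nu$ be a law on at most $n$ points with $\operatorname{ov}(\nu)\le2$. Attach to each concept a player and a strategy that generate it.

A point with $a_i\ge1/n$ occurs at most $\Lambda$ times in the list, since $r$ occurrences force $n^{-2}2^r\le2$. Group the points dyadically by $\min\{a_i,b_i\}$. This gives $\delta\ge1/n$ and a set $S$ of distinct points such that
$$\min\{a_i,b_i\}\ge\delta\ \text{ on }S,\qquad\operatorname{con}(\nu)\le1+2\Lambda^2\delta|S|.\tag{12}$$
We may assume that $S$ is nonempty. For a play $x\in S$, define the following quantities.

- $P_j$ is the probability that the player is Left and that its strategy makes the left moves of $x$ in rounds $1,\dots,j$. Define $Q_j$ likewise for Right. Set $P_0=Q_0=1$. All of these are at least $\delta$.
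- $n_j$ is the number of plays in $S$ that agree with $x$ in the first $j$ rounds. Thus $n_0=|S|$ and $n_{\ell+1}=1$.
- $n_j^L$ is the number of plays in $S$ that agree with $x$ in the first $j-1$ rounds and in $l_j$. Define $n_j^R$ likewise.

Put
$$\sigma_j=\log\frac{P_{j-1}}{P_j},\qquad\tau_j=\log\frac{Q_{j-1}}{Q_j},\qquad e_j=\log\frac{n_{j-1}}{n_j}.$$

If a random variable $\xi$ has mass function $p$, and $q\ge0$ has total mass at most $Z$, then $p(\xi)<q(\xi)/(cZ)$ with probability at most $1/c$. Apply this to a uniform $x\in S$, conditionally on the first $j-1$ rounds, with $c=4(\ell+2)$.

The weights $2^{-\sigma_j}$, $2^{-\tau_j}$ and $2^{-\sigma_j-\tau_j}$, on the left move, the right move and the pair of moves, each have total mass at most $1$. In the first round we also use the weight
$$2^{-\max\{\sigma_1,\tau_1\}-\eta\min\{\sigma_1,\tau_1\}}$$
on the edges that occur in $S$. Its total mass is $O(\log^2n)$. Indeed, at most $2^a$ left vertices have $\sigma_1\le a$, and similarly on the right. By Lemma 7, each of the $O(\log^2n)$ values of $(\lceil\sigma_1\rceil,\lceil\tau_1\rceil)$ therefore contributes $O(1)$.

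By a union bound, some $x\in S$ satisfies, for all $j$,
$$\log\frac{n_{j-1}}{n_j^L}\lesssim\sigma_j,\qquad\log\frac{n_{j-1}}{n_j^R}\lesssim\tau_j,\qquad e_j\lesssim\sigma_j+\tau_j,\tag{13}$$
and also
$$e_1\lesssim\max\{\sigma_1,\tau_1\}+\eta\min\{\sigma_1,\tau_1\}.\tag{14}$$
Fix this $x$.

Condition two independent concepts on the event that defines $P_j$. Each of the $n_j^L$ plays then lies in both supports with probability at least $(\delta/P_j)^2$. Jensen's inequality gives $P_j^2\,2^{n_j^L\delta^2/P_j^2}\le2$, so
$$n_j^L\delta^2/P_j^2\le\Lambda.$$
The same holds for Right. Define
$$U_j=\log\frac{P_j^2}{\delta^2n_j},\qquad V_j=\log\frac{Q_j^2}{\delta^2n_j},\qquad H=U_0=V_0=\log\frac1{\delta^2|S|}.$$
Then $U_j=U_{j-1}-2\sigma_j+e_j$ and $V_j=V_{j-1}-2\tau_j+e_j$. The overlap bound just obtained and (13) give
$$\sigma_j\lesssim U_{j-1},\qquad\tau_j\lesssim V_{j-1}.\tag{15}$$

We claim that for $1\le j\le\ell$,
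$$\log n_j\lesssim(\ell-j)(U_j+V_j)+\min\{U_j,V_j\}.\tag{16}$$
The last two moves coincide, so $n^L_{\ell+1}=n^R_{\ell+1}=1$. The case $j=\ell$ therefore follows from (13) and (15). To pass from $j$ to $j-1$, note that $U_j+V_j\lesssim U_{j-1}+V_{j-1}$ by (13). By symmetry assume $U_{j-1}\le V_{j-1}$. Then
$$e_j+\min\{U_j,V_j\}\le e_j+V_j=V_{j-1}+2(e_j-\tau_j)\lesssim V_{j-1}+2U_{j-1}.$$
Since $\log n_{j-1}=e_j+\log n_j$, this proves (16).

In the first round assume, again by symmetry, that $\sigma_1\le\tau_1$. By (14),
$$U_1+V_1\lesssim2H-2(1-\eta)\sigma_1,\qquad e_1+V_1\lesssim H+2\eta\sigma_1.$$
Substitute these into (16) with $j=1$. Since $\ell\eta=s\ge\ell-1$ and $\sigma_1\lesssim H$,
$$\log|S|=e_1+\log n_1\lesssim(2\ell-1)H+2(s-\ell+1)\sigma_1\lesssim(2s+1)H.$$
This says that $(\delta|S|)^2\le(\log n)^{O(1)}|S|^{2s/(2s+1)}$. With (12) and $|S|\le n$, it proves the upper bound on $m(n)$.

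**Learners with output in $\mathcal F$.** Choose disjoint sets $X_+$ and $X_-$ of $n$ plays each, consistent with a strategy of Left and a strategy of Right respectively. They can be taken from two different large graphs $\mathsf G_v$. Let $\mathcal D$ be uniform on their union.

Choose a uniform sign. Give the target this sign on a random subset $A$ of the corresponding set, keeping each point with probability $1/(2\sqrt n)$. For either sign, (4) is at most
$$\mathbb E\,e^{|A\cap A'|/2}\le e^{(\sqrt e-1)/4}<\tfrac54.$$
So any learner that outputs a constant picks the wrong one with probability at least $1/4$. Its risk is then $|A|/(2n)$. Since $|A|\ge\sqrt n/4$ with probability $1-o(1)$, its expected risk is $\Omega(n^{-1/2})$. ∎

### A.5 Proof of Theorem 3

A set is shattered by $\mathcal H$ exactly when it is shattered by $\mathcal F$ and lies in some region $\{g=1\}$. This gives the formula for $d$. The case $d=\infty$ is part of Theorem 1.

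Suppose $k=\infty$. Take $n$ points shattered by $\mathcal G$ on which some $f,f'\in\mathcal F$ disagree everywhere. Choose $f$ or $f'$ uniformly, and make each point informative independently with probability $q=(2n)^{-1/2}$. The overlap moment is $(1+q^2)^n<2$ and the conflict is $nq/2$. With (3), this gives $m(n)\asymp\sqrt n$.

Suppose $k<\infty$, and let $\nu$ be a law on at most $n$ points with $\operatorname{ov}(\nu)\le2$. Fix $f_0\in\mathcal F$. For a concept with predictor $f$ and support $A$, put $B=A\cap\{f\ne f_0\}$. Predicting with $f_0$ shows that $\operatorname{con}(\nu)\le\mathbb E|B|$.

Consider the auxiliary concept that equals $+1$ on $B$, $-1$ outside $A$, and $0$ on $A\setminus B$. A set shattered by these concepts lies inside a single $B$ and is shattered by $\mathcal G$, so it has at most $k$ points. Lemma 6 assigns to each concept a set $I$ with $B\subseteq I\subseteq A$, from a family of size $M$ with $\log M=O((k+1)\log^2n)$.

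Two concepts with the same $I$ overlap on all of $I$. Hence $\nu(I)^22^{|I|}\le2$, where $\nu(I)$ is the probability of being assigned $I$. Therefore
$$\operatorname{con}(\nu)\le\mathbb E|I|\le1+2\,\mathbb E\log_2\frac1{\nu(I)}\le1+2\log_2M.$$
So $m(n)=O((k+1)\log^2n)$. Theorem 1 now gives both rates. ∎

### A.6 Proof of Theorem 4

Let $v=\operatorname{VC}(\mathcal G)$ and $d_0$ be finite. Call $h$ *consistent* if $h(x_i)\in\{0,y_i\}$ for all $i$. Choose a consistent concept with the most nonzero values on the sample, and output its selector $\widehat g$.

Condition on the sample points, and let $Z$ be the set of indices where $h^*$ vanishes. By the Sauer–Shelah lemma, concepts have at most $(n+1)^v$ supports within $Z$. For each such support they have at most $(n+1)^{d_0}$ sign patterns. A pattern with $j$ nonzero entries in $Z$ is consistent with probability $2^{-j}$. So with probability at least $1-1/n$, the output selects at most
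$$j_0=(v+d_0+1)\log_2(n+1)$$
indices of $Z$.

The target is consistent. By maximality, the output therefore also omits at most $j_0$ informative indices, so $\widehat g$ and $g^*$ differ on at most $2j_0$ sample points. Lemma 8, applied to the sets $\{g\ne g^*\}$, gives the upper bound.

If $\operatorname{VC}(\mathcal G)=\infty$, take the uniform distribution on $N$ points shattered by $\mathcal G$, and a uniformly random selector pattern on them. The sample points are independent of the target, and the labels carry at most $n$ bits. The average information about one coordinate of the selector is therefore at most $n/N$. By Pinsker's inequality, the error is at least $\frac12-o(1)$ as $N\to\infty$.

If $d_0=\infty$, take the uniform distribution on a set of size $N$ as in the definition of $d_0$. Compare the concept that vanishes on this set with uniformly random signs on it. The sample laws agree unless a point repeats, while the selectors disagree on the whole set. Letting $N\to\infty$ again gives $S_n\ge\frac12$. Random guessing attains this value. ∎

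## B Technical Lemmas

**Lemma 6 (Alon et al., 2021).** Let $\mathcal H\subseteq\{-1,0,1\}^N$ have VC dimension at most $d$, with $N\ge2$. There is a family of $M$ vectors in $\{\pm1\}^N$, with $\log M\le C(d+1)\log^2N$, such that every $h\in\mathcal H$ agrees with one of them on its support.

**Lemma 7.** For $\eta\in(0,1)$ and all sufficiently large $v$, there is a bipartite graph $\mathsf G_v$ with $v$ vertices on each side and all degrees in $[v^\eta/2,2v^\eta]$, such that the following holds in the disjoint union $\mathsf G$ of these graphs. Any finite sets $L,R$ of left and right vertices span at most
$$\frac{8}{1-\eta}\,(|L|+|R|)\min\{|L|,|R|\}^\eta$$
edges.

*Proof.* Put $c=8/(1-\eta)>e^2$, and include each edge independently with probability $v^{\eta-1}$. Two fixed sets of sizes $1\le a\le b$ span at least $cba^\eta$ edges with probability at most
$$\Big(\frac ec\,(a/v)^{1-\eta}\Big)^{cba^\eta}\le\Big(\frac b{ev}\Big)^{8b}.$$
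There are at most $2(ev/b)^{2b}$ pairs of sets whose larger size is $b$. The total failure probability is at most $2\sum_{b\ge1}e^{-6b}<\frac12$. By Chernoff's bound, the degree condition holds with probability $1-o(1)$. So a suitable $\mathsf G_v$ exists. Summing the edge bound over the graphs $\mathsf G_v$ gives the claim for $\mathsf G$. ∎

**Lemma 8 (Relative deviations; Vapnik, 1998).** Let a family of sets have VC dimension $v$, and let $\mathcal D_n$ be the empirical distribution of $n\ge2$ independent draws from $\mathcal D$. With probability at least $1-1/n$, every set $E$ in the family satisfies
$$\mathcal D(E)\le2\mathcal D_n(E)+C(v+1)\frac{\log n}{n}.$$
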